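\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\DT}{{\rm D}_{\rm T}}
\newcommand{\DI}{{\rm D}_{\rm IT}}
\newcommand{\Out}{\mathcal O}
\newcommand{\Inn}{\mathcal I}
\newcommand{\F}{\mathscr F}
\newcommand{\SFP}{{\rm SFP}}
\newcommand{\eps}{\varepsilon}

\title{Sharp thresholds for the exactness of first-order approximations
along solution branches of ``split'' feasibility problems}
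\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For parameterized ``split'' feasibility problems, Uderzo enclosed the contingent
derivative of the solution map between inner and outer approximations. This paper
determines when the outer one must be exact at almost every point of a branch of
solutions. The setting is finite-dimensional, the linear map is $C^1$ in the
parameter, and Slater's condition holds. The sets are given by finitely many convex
inequalities, which are Lipschitz in the parameter and $C^{k,\sigma}$ in the unknown
(with $k\ge2$, or $k=1$ and $\sigma$ a power). Exactness is guaranteed almost
everywhere along branches with modulus of continuity $\omega$ if and only if
$\int_0^1\omega(r^k\sigma(r))r^{-2}dr<\infty$. When the integral diverges, two families
in $\R^3$ have, along such branches and at every parameter, the same derivatives of
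the data and different derivatives of the solution map. For minimum-norm solutions of
$C^{2,\sigma}$ problems, the threshold is the Dini condition on $\sigma$. Without it,
the outer approximation can contain directions of decrease of the norm at every
parameter, although the minimal norm is constant. Three is the least dimension in which
this occurs.
\end{abstract}

\section{Introduction}

Let $\Pb$, $\X$ and $\Y$ be Euclidean spaces, let $C:\Pb\rightrightarrows\X$ and
$Q:\Pb\rightrightarrows\Y$ have closed convex values, and let $A:\Pb\times\X\to\Y$ be
linear in its second argument. These data define the problems
$$
 \hbox{find } x\in C(p) \hbox{ such that } A(p,x)\in Q(p), \leqno(\SFP_p)
$$
a parameterized form of the ``split'' feasibility problem of \cite{CE}. The solution set
of $(\SFP_p)$ is denoted by $\Sigma(p)$.

Uderzo \cite{U} estimated the contingent derivative $\DT\Sigma$ through derivatives of
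the data. For $z=(p,x)\in\gph\Sigma$ and $u\in\Pb$, set
$$
 \Out(z)(u)=\DT C(z)(u)\cap\nabla A(z)(u,\cdot)^{-1}\bigl(\DT Q(p,A(z))(u)\bigr).
$$
Let $\Inn(z)(u)$ be the union of the two sets obtained by replacing one occurrence of
$\DT$ in this formula with the interior-displacement derivative $\DI$. Assume that $A$
is differentiable, that $C$ and $Q$ are lower semicontinuous, and that the dual
regularity condition (DRC) of \cite{U0} holds. Then \cite[Theorems 3.2 and 3.3]{U} give
\begin{equation}\label{eq:sandwich}
 \cl\Inn(z)(u)\subseteq\DT\Sigma(z)(u)\subseteq\Out(z)(u),\qquad\forall u\in\Pb.
\end{equation}
The outer approximation will be called \emph{exact at $z$} if $\DT\Sigma(z)=\Out(z)$.
In \cite[Theorem 3.1]{U} exactness is proved for maps $C$ and $Q$ with closed convex
\emph{graphs} and a constant surjective $A$, under an interiority condition. When only
the values are convex, it is easy to destroy exactness at one point.

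\begin{example}[{\it Failure at one parameter}]
Let $\Pb=\X=\Y=\R$ and $A(p,x)=x$. Put $g(p)=p\sin\log|p|$, $g(0)=0$, and
$$
 C(p)=[g(p),+\infty),\qquad Q(p)=[-g(p),+\infty).
$$
Then $\DT\Sigma(0,0)(u)=[0,+\infty)$, whereas $\Out(0,0)(u)=[-|u|,+\infty)$. However,
whichever Lipschitz function $g$ is used here, Rademacher's theorem confines the failure
to a null set of parameters.
\end{example}

In sensitivity analysis one usually follows a particular solution
$\gamma(p)\in\Sigma(p)$, for instance the one of least norm. The example suggests that,
for Lipschitz data, \eqref{eq:sandwich} might be improved to an exact formula at
$(p,\gamma(p))$ for almost every $p$. The aim of this paper is to find precisely how far
such an improvement goes.

The families considered are described by finitely many convex inequalities, which are
locally Lipschitz, are $C^{k,\sigma}$ in the unknown and satisfy Slater's condition.
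The map $A$ is $C^1$, and either $k\ge2$, or $k=1$ and $\sigma$ is a power (see Section
\ref{S:ass}). All of them satisfy the hypotheses behind \eqref{eq:sandwich}. For branches
$\gamma$ with modulus of continuity $\omega$, the answer depends on the condition
\begin{equation}\label{eq:test}
 \int_0^1\frac{\omega\bigl(r^k\sigma(r)\bigr)}{r^2}\,dr<+\infty .
\end{equation}
For $C^{k,\beta}$ data and $\alpha$-H\"older branches it reads $\alpha(k+\beta)>1$.
\begin{itemize}
\item If \eqref{eq:test} holds, the outer approximation is exact at $(p,\gamma(p))$ for
almost every $p$ (Theorem \ref{T:pos}).
\item If \eqref{eq:test} fails, both inclusions in \eqref{eq:sandwich} can be strict at
$(p,\gamma(p))$ for \emph{every} $p$. No other formula in the same derivatives repairs
this: two families share all these derivatives along their branches, and yet have
different $\DT\Sigma$ at every $p$ (Theorem \ref{T:neg}).
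\item Let $k=2$ and let $\gamma$ be the minimum-norm solution, with no assumption on its
modulus. Exactness almost everywhere is guaranteed if and only if
$\int_0^1\sigma(r)r^{-1}dr<+\infty$ (Theorems \ref{T:dini} and \ref{T:nondini}). Thus
$C^{2,\beta}$ data suffice for every $\beta>0$, and $C^2$ data do not. The counterexample
lies in $\R^3$, and there is none in lower dimension (Proposition \ref{P:plane}).
\end{itemize}

Two earlier lines of work are closest to these statements. Durea and Strugariu
\cite[Theorem 3.1]{DS} obtain inner estimates from metric subregularity, which yield
exactness at points where one of the two graphs is derivable. Their result is pointwise
and does not say how often derivability occurs. Daniilidis and Quincampoix \cite{DQ}
prove Rademacher theorems for convex-valued maps. For almost every parameter, they obtain
differentiability at all points of a simplex with Lipschitz vertices, and at almost all
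boundary points of an isotropically Lipschitz strictly convex body. A statement about
almost all boundary points gives no information along a prescribed branch.

The methods have the following sources. Condition \eqref{eq:test} is of the kind met in
Young integration \cite{Y}, and its sufficiency comes from the sewing lemma \cite{FPM}.
The counterexamples combine lacunary Fourier series having a divergent area with an
extension in the manner of Whitney \cite{W}. Kozhevnikov \cite{K} used this combination
to produce rough level sets in the Heisenberg group, and sewing estimates to treat the
regular ones (see also \cite{MST,AY}). The additional work here is to obtain convex sets
that move in a Lipschitz way, to reach every case in which \eqref{eq:test} fails, and to
make the branch optimal.

Section \ref{S:prel} fixes the setting and collects the tools. Section \ref{S:main} proves
that \eqref{eq:test} is the exact threshold. Section \ref{S:opt} treats optimal solutions
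and the optimality condition of \cite{U}.

\section{Preliminaries}\label{S:prel}

\subsection{Basic notations and standing assumptions}\label{S:ass}

Throughout, $\N=\{0,1,\dots\}$, and $K$ denotes a positive constant that may change from
line to line. A \emph{modulus} is a continuous, concave, nondecreasing function
$\omega:[0,+\infty)\to[0,+\infty)$ that vanishes exactly at $0$. A modulus is
subadditive, and $\omega(t)/t$ is nonincreasing.

A pair $(k,\sigma)$ is \emph{admissible} if $k\ge2$ is an integer and $\sigma$ is any
modulus, or if $k=1$ and $\sigma(r)=r^\beta$ with $0<\beta\le1$. Only admissible pairs
are considered, with the harmless normalization $\sigma(1)=1$. A real function $f(p,x)$
belongs to $\F^{k,\sigma}$ if it is locally Lipschitz, each $f(p,\cdot)$ is $C^k$, and on
every bounded set the $x$-derivatives of order at most $k$ are bounded and satisfy
$$
 \|\nabla_x^kf(p,x)-\nabla_x^kf(p,x')\|\le K\sigma(\|x-x'\|).
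$$
This class is stable under sums, products and composition with smooth outer functions.

A family $(\SFP_p)$ is said to be \emph{of class $C^{k,\sigma}$} if:
\begin{itemize}
\item[$(a_1)$] $C(p)=\{x: c_i(p,x)\le0,\ i\in I_C\}$ and
$Q(p)=\{y: c_i(p,y)\le0,\ i\in I_Q\}$, where $I_C$ and $I_Q$ are disjoint finite sets, and
each $c_i\in\F^{k,\sigma}$ is convex in its second argument;
\item[$(a_2)$] $A(p,x)=A_px$, where the linear map $A_p$ is a $C^1$ function of $p$;
\item[$(a_3)$] for every $p$ there is a Slater point, that is, a point $x_0$ with
$f_i(p,x_0)<0$ for all $i$. Here $f_i=c_i$ for $i\in I_C$, and $f_i(p,x)=c_i(p,A_px)$
for $i\in I_Q$.
\end{itemize}
Then $f_i\in\F^{k,\sigma}$ and $\Sigma(p)=\{x:f_i(p,x)\le0\ \forall i\}$. The active set
at $z\in\gph\Sigma$ is $I(z)=\{i:f_i(z)=0\}$.

An \emph{$\omega$-branch} on a set $E\subseteq\Pb$ is a map $\gamma:E\to\X$ such that, for
each $p\in E$, one has $\gamma(p)\in\Sigma(p)$ and
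$\|\gamma(q)-\gamma(p)\|=O(\omega(\|q-p\|))$ as $q\to p$ in $E$. The implied constant may
depend on $p$.

The following scales are attached to $(k,\sigma)$:
$$
 \rho_j=2^{-j},\qquad t_j=\rho_j^k\sigma(\rho_j),\qquad b_j=t_j/\rho_j,\qquad j\in\N.
$$
With $\beta_0=\beta$ for $k=1$ and $\beta_0=1$ otherwise, one has $t_0=b_0=1$ and
\begin{equation}\label{eq:scales}
 2^{-k}\le b_{j+1}/b_j\le2^{-\beta_0},\qquad 2^{-k-1}\le t_{j+1}/t_j\le 1/2 .
\end{equation}
By monotonicity, \eqref{eq:test} is equivalent to $\sum_j\omega(t_j)/\rho_j<+\infty$.
By \eqref{eq:scales}, the modulus
\begin{equation}\label{eq:kappa}
 \kappa(t)=\sum_{j\in\N}b_j\min\{1,t/t_j\}
 \qquad\hbox{satisfies}\qquad b_j\le\kappa(t_j)\le Kb_j .
\end{equation}
Also $t\le\kappa(t)$ for $t\le1$.

\subsection{Graphical derivatives of constraint maps}

Let $F$ be a multifunction and $z\in\gph F$. One writes $v\in\DT F(z)(u)$ if
$z+\lambda_ne_n\in\gph F$ for some $\lambda_n\downarrow0$ and $e_n\to(u,v)$. One writes
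$v\in\DI F(z)(u)$ if $z+\lambda e\in\gph F$ for all small $\lambda>0$ and all $e$ near
$(u,v)$.

\begin{lemma}\label{L:drc}
A family of class $C^{k,\sigma}$ satisfies the hypotheses of
\cite[Theorems 3.2 and 3.3]{U}, and hence \eqref{eq:sandwich}, at every
$(\bar p,\bar x)\in\gph\Sigma$.
\end{lemma}

\begin{proof}
Let $x_0$ be a Slater point for $\bar p$. For $0<\lambda\le1$, the point
$(1-\lambda)\bar x+\lambda x_0$ is strictly feasible for all $p$ near $\bar p$. This gives
the lower semicontinuity of $C$ and $Q$ at the reference points.

Condition (DRC) asks for a positive lower bound, uniform for $(p,x)$ near
$(\bar p,\bar x)$, on the norms of certain vectors $x^*=A_p^*y^*+z^*$. In each of them,
$y^*$ is normal at $A_px$ to a convex set containing $Q(p)$, $z^*$ is normal at $x$ to a
convex set containing $C(p)$, and $\max\{\|y^*\|,\|z^*\|\}=1$. There is $r>0$ such that,
for $p$ near $\bar p$, the sets $C(p)$ and $Q(p)$ contain the balls of radius $r$ about
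$x_0$ and $A_px_0$, respectively. Therefore
$\langle x^*,x-x_0\rangle\ge r(\|y^*\|+\|z^*\|)\ge r$, which gives the bound.
\end{proof}

For $z\in\gph\Sigma$, $J\subseteq I(z)$ and $e=(u,v)$, put
$$
 \Delta_J(e)=\liminf_{t\downarrow0}\ \max_{i\in J}\frac{f_i(z+te)}{t},
 \qquad \max\varnothing=-\infty .
$$

\begin{lemma}\label{L:lin}
For a family of class $C^{k,\sigma}$ and $z=(p,x)\in\gph\Sigma$, the relations
$$
 v\in\DT\Sigma(z)(u),\qquad v\in\DT C(z)(u),\qquad \nabla A(z)e\in\DT Q(p,A(z))(u)
$$
are equivalent to $\Delta_J(e)\le0$ with $J=I(z)$, $J=I(z)\cap I_C$ and
$J=I(z)\cap I_Q$, respectively.
\end{lemma}

\begin{proof}
Consider $\Sigma$. Necessity follows from the Lipschitz continuity of the $f_i$.
Conversely, if $\Delta_{I(z)}(e)\le0$, there are $\lambda_n\downarrow0$ and
$0\le\mu_n=o(\lambda_n)$ with $f_i(z+\lambda_ne)\le\mu_n$ for all $i$. A Slater point
satisfies $f_i(p+\lambda_nu,x_0)\le-c<0$ for large $n$. By convexity,
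$$
 (1-\mu_n/c)(x+\lambda_nv)+(\mu_n/c)x_0\in\Sigma(p+\lambda_nu),
$$
and this point equals $x+\lambda_nv+o(\lambda_n)$. The same argument applies to $C$ and
to $Q$. For $Q$, one also uses
$c_i(p+tu,A(z)+t\nabla A(z)e)=f_i(z+te)+o(t)$.
\end{proof}

\subsection{Interpolation and sewing}

The first tool is an inequality of Landau--Kolmogorov type.

\begin{lemma}\label{L:int}
If $f\in\F^{k,\sigma}$, then on every bounded set
$$
 \|\nabla_xf(q,x)-\nabla_xf(p,x)\|\le K\kappa(\|q-p\|)\qquad\hbox{for }\|q-p\|\le1 .
$$
In particular, $\nabla_xf$ is jointly continuous.
\end{lemma}

\begin{proof}
Let $t_{j+1}<\|q-p\|\le t_j$ and $\|v\|=1$. On $[-\rho_j,\rho_j]$, the function
$s\mapsto f(q,x+sv)-f(p,x+sv)$ is bounded by $Kt_j$. It differs there from its Taylor
polynomial $T$ of degree $k$ at $0$ by at most $K\rho_j^k\sigma(\rho_j)=Kt_j$. Hence
$|T(\rho_js)|\le Kt_j$ for $|s|\le1$. All norms on polynomials of degree at most $k$ are
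equivalent, so $|T'(0)|\le Kb_j\le K\kappa(t_{j+1})$.
\end{proof}

\begin{lemma}[{Sewing lemma, \cite[Theorem 2]{FPM}}]\label{L:sew}
Let $V:[0,+\infty)\to[0,+\infty)$ be nondecreasing, with $\int_0^1V(t)t^{-2}dt<+\infty$.
Let $\Xi(a,a')$ be a continuous real function of $0\le a\le a'<1$ such that
$$
 |\Xi(a,a'')-\Xi(a,a')-\Xi(a',a'')|\le V(a''-a)\qquad\hbox{for }a\le a'\le a''.
$$
Then there is $F:[0,1)\to\R$ with $|F(a')-F(a)-\Xi(a,a')|\le\overline V(a'-a)$, where
$\overline V(t)=\sum_{l\in\N}2^lV(2^{-l}t)$.
\end{lemma}

Notice that $V(t)\le\overline V(t)\le2t\int_0^{2t}V(s)s^{-2}ds=o(t)$ as $t\downarrow0$.

\section{Exactness along branches of the solution map}\label{S:main}

\begin{theorem}[Exactness almost everywhere]\label{T:pos}
Suppose that:
\begin{itemize}
\item[(i)] the family $(\SFP_p)$ is of class $C^{k,\sigma}$;
\item[(ii)] $\gamma$ is an $\omega$-branch on $E\subseteq\Pb$;
\item[(iii)] condition \eqref{eq:test} holds.
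\end{itemize}
Then, for almost every $p\in E$, all the $f_i$ are Fr\'echet differentiable at
$z=(p,\gamma(p))$, and
$$
 \DT\Sigma(z)(u)=\Out(z)(u)=\{v:\ \nabla f_i(z)(u,v)\le0\ \ \forall i\in I(z)\},
 \qquad\forall u\in\Pb .
$$
\end{theorem}

\begin{proof}
By Lemma \ref{L:lin}, it is enough to prove the differentiability of each $f=f_i$. The set
$E$ is the union over $l\ge1$ of the sets
$$
 \{p\in E:\ \|\gamma(q)-\gamma(p)\|\le l\,\omega(\|q-p\|)
 \hbox{ for all } q\in E \hbox{ with }\|q-p\|<1/l\}.
$$
Cut the $l$-th set into countably many pieces of diameter less than $1/l$. On each piece,
$\gamma$ is Lipschitz for the metric $\omega(\|q-p\|)$, so its coordinates extend to $\Pb$
with the same property \cite{M}. Feasibility plays no role in the rest of the proof. One
may thus assume that $\|\gamma(q)-\gamma(p)\|\le K\omega(\|q-p\|)$ on all of $\Pb=\R^m$.

Put $V=\kappa\omega$. By \eqref{eq:scales}, \eqref{eq:kappa} and (iii),
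$$
 \int_0^1\frac{V(t)}{t^2}\,dt\le\sum_j\frac{\kappa(t_j)\omega(t_j)}{t_{j+1}}
 \le K\sum_j\frac{\omega(t_j)}{\rho_j}<+\infty .
$$
For $u\in\Pb$ and $t>0$, let $D^t_u(p)=[f(p+tu,\gamma(p))-f(p,\gamma(p))]/t$.

Fix a unit vector $u$ and a segment $p_a=p_0+au$, $0\le a<1$. Define
$$
 \Xi(a,a')=f(p_{a'},\gamma(p_a))-f(p_a,\gamma(p_a)).
$$
The quantity $\Xi(a,a'')-\Xi(a,a')-\Xi(a',a'')$ is the difference between the values of
$f(p_{a''},\cdot)-f(p_{a'},\cdot)$ at $\gamma(p_a)$ and at $\gamma(p_{a'})$. By Lemma
\ref{L:int}, its absolute value is at most $KV(a''-a)$. The function $F$ given by Lemma
\ref{L:sew} is Lipschitz, because $|\Xi(a,a')|\le K(a'-a)$. Wherever $F'(a)$ exists,
$D_u^t(p_a)\to F'(a)$ as $t\downarrow0$. The set on which
$D_u(p)=\lim_{t\downarrow0}D^t_u(p)$ exists is Borel, so by Fubini's theorem it has full
measure. By homogeneity, this holds for every $u\in\Pb$.

Next, Lemma \ref{L:int} gives, locally uniformly in $p$,
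$$
 D^t_{u+u'}(p)-D^t_u(p)-D^t_{u'}(p+tu)=O(V(t)/t)=o(1).
$$
By dominated convergence, each difference quotient tends to its limit in $L^1_{\rm loc}$.
Translations are continuous in $L^1_{\rm loc}$, so $D_{u+u'}=D_u+D_{u'}$ almost everywhere.
Thus, for almost every $p$, the map $u\mapsto D_u(p)$ is defined and additive on
$\mathbb Q^m$, and so agrees there with a linear form. As $f(\cdot,\gamma(p))$ is locally
Lipschitz, it is Fr\'echet differentiable at such $p$. The joint continuity of
$\nabla_xf$ then makes $f$ differentiable at $(p,\gamma(p))$.
\end{proof}

The next result shows that hypothesis (iii) cannot be weakened.

\begin{theorem}[Failure at every parameter]\label{T:neg}
Let $(k,\sigma)$ be admissible, and let $\omega$ be a modulus for which \eqref{eq:test}
fails. Then there are two families $(C^+,Q^+,A)$ and $(C^-,Q^-,A)$ of class $C^{k,\sigma}$,
with $\Pb=\R$, $\X=\Y=\R^3$ and $A(p,x)=x$, and selections $\gamma^\pm$ of their solution
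maps $\Sigma^\pm$, such that
$$
 \|\gamma^\pm(q)-\gamma^\pm(p)\|\le K\omega(|q-p|),\qquad\forall p,q\in\R .
$$
Moreover, for every $p\in\R$ there are linearly independent linear forms $\ell_1,\ell_2$ on
$\R^3$, common to both families, such that for $z^\pm=(p,\gamma^\pm(p))$ and all $u\in\R$:
\begin{itemize}
\item[(t)] the derivatives of the data do not depend on the sign, being
\begin{align*}
 \DT C^\pm(z^\pm)(u)&=\{\ell_1\ge-|u|\},& \DI C^\pm(z^\pm)(u)&=\{\ell_1>|u|\},\\
 \DT Q^\pm(z^\pm)(u)&=\{\ell_2\ge-|u|\},& \DI Q^\pm(z^\pm)(u)&=\{\ell_2>|u|\};
\end{align*}
\item[(tt)] the derivatives of the solution maps are
\begin{align*}
 \DT\Sigma^+(z^+)(u)&=\{\ell_1\ge-|u|,\ \ell_2\ge-|u|\},\\
 \DT\Sigma^-(z^-)(u)&=\{\ell_1\ge-|u|,\ \ell_2\ge-|u|,\ \ell_1+\ell_2\ge0\}.
\end{align*}
\end{itemize}
In particular, for $\Sigma^-$ both inclusions in \eqref{eq:sandwich} are strict at $z^-$,
for every $p\in\R$ and every $u\ne0$.
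\end{theorem}

The proof rests on a construction in the $(p,s)$-plane, which is used again in Section
\ref{S:opt}. Let $0<\eps\le1/8$, and let $(\eps_j)$ be a sequence in $[0,\eps]$ tending to
$0$. Up to the end of Lemma \ref{L:w}, the constants $K$ depend only on $k$, $\beta_0$ and
two fixed cut-off functions. Define
$$
 \varphi_j(p)=\eps_j\rho_j\cos(p/t_j),\qquad \xi_N=\sum_{j=0}^N\varphi_j,\qquad
 \xi=\sum_{j\in\N}\varphi_j,\qquad
 \delta_N=\sup_{j\ge N}\eps_j+b_N\sum_{j=0}^N\frac{\eps_j}{b_j}.
$$
Empty sums are zero. By \eqref{eq:scales}, $\delta_N\le K\eps$ and $\delta_N\to0$. Moreover,
\begin{equation}\label{eq:xi}
 |\xi-\xi_N|\le\min\{\eps,\delta_N\}\rho_N,\qquad |\xi_N'|\le\delta_N/b_N .
\end{equation}
Let $\Gamma$ be the graph of $\xi$, and put
$$
 S_N=\{(p,s):|s-\xi_N(p)|\le\tfrac32\rho_N\},\qquad Z_N=S_N\setminus S_{N+1}.
$$
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in
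$(-\frac32,\frac32)$. Set $\chi_N(p,s)=\chi((s-\xi_N(p))/\rho_N)$.

On $S_{N+1}$ one has $|s-\xi_N(p)|\le(\frac34+\frac\eps2)\rho_N<\rho_N$. Hence the strips
$S_N$ decrease, and $\chi_N=1$ near $S_{N+1}$. Each strip contains $\Gamma$ in its interior,
and $\bigcap_NS_N=\Gamma$. Near any point of $Z_N$, one has $\chi_j=1$ for $j<N$ and
$\chi_j=0$ for $j>N$. Finally, \eqref{eq:xi} gives
\begin{equation}\label{eq:layer}
 \tfrac12\rho_N\le|s-\xi(p)|\le2\rho_N\ \hbox{ on }Z_N,\qquad
 |\partial_p\chi_N|\le K/t_N,\qquad |\partial_s^i\chi_N|\le K\rho_N^{-i}\quad(i\le k+1).
\end{equation}

\begin{lemma}\label{L:reg}
Let $U:\R^2\to\R$ be locally Lipschitz, smooth off $\Gamma$, and $C^1$ in $s$. Suppose that,
for some $M$, one has $|\partial_s^iU|\le Mt_N\rho_N^{-i}$ on $Z_N$ for all $N$ and
$2\le i\le k+1$. Then $U\in\F^{k,\sigma}$.
\end{lemma}

\begin{proof}
Work in a large square and write $y=s-\xi(p)$. By \eqref{eq:layer} inside $S_0$, and by
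compactness outside, there is $M'$ such that
$$
 |\partial_s^iU|\le M'|y|^{k-i}\sigma(|y|)\qquad\hbox{for }y\ne0,\quad2\le i\le k+1 .
$$
If $k=1$, integrating $M'|y|^{\beta-1}$ shows that $\partial_sU$ is $\beta$-H\"older in $s$.

If $k\ge2$, the derivatives of orders $2,\dots,k$ tend to $0$ as $y\to0$, so $U(p,\cdot)$ is
$C^k$. Take $|y'|\le|y|$ and $h=|y-y'|$. If $h\ge|y|/2$, the corresponding values of
$\partial_s^kU$ differ by at most $2M'\sigma(2h)\le4M'\sigma(h)$. Otherwise, by the mean
value theorem, they differ by at most $M'h\,\sigma(|y|/2)/(|y|/2)\le M'\sigma(h)$.
\end{proof}

The next lemma prescribes the difference quotients in $p$, scale by scale, at all points of
$\Gamma$ at once. For $0<|h|\le1$, let $N(h)$ be the integer $N$ with
$t_{N+1}<|h|\le t_N$.

\begin{lemma}\label{L:g}
Let $\tau_j\in\{-1,1\}$ be such that $\theta_N=\frac12\sum_{j=0}^N\tau_j\eps_j$ lies in
$[-2,2]$ for all $N$. Then there is $g\in\F^{k,\sigma}$, smooth off $\Gamma$ and zero off
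$S_0$, such that:
\begin{itemize}
\item[(i)] $|g|\le K$, $g$ is $K$-Lipschitz, and $|\partial_s^2g|\le Kt_N\rho_N^{-2}$ on
$Z_N$;
\item[(ii)] $\partial_sg(p,\xi(p))=\eta(p):=\sum_j\tau_jb_j\sin(p/t_j)$ for every $p$;
\item[(iii)] $g(p+h,\xi(p))-g(p,\xi(p))=\theta_{N(h)}h+o(h)$ as $h\to0$, for every $p$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\psi_j(p)=\tau_jb_j\sin(p/t_j)$ and $\eta_N=\sum_{j\le N}\psi_j$, so that
$|\eta_N'|\le2/\rho_N$. The function
$$
 T_N=\varphi_N\eta_{N-1}'-\xi_{N-1}'\psi_N+\tfrac12\tau_N\eps_N\cos(2p/t_N)
$$
is a finite sum of sinusoids. Their frequencies are $2/t_N$ and $1/t_N\pm1/t_j$ with $j<N$,
and so are at least $1/(2t_N)$. Their amplitudes add up to at most $3\delta_N$. Termwise
integration gives a primitive $R_N$ of $T_N$ with $|R_N|\le6\delta_Nt_N$. Define
$$
 B_N(p,s)=\psi_N(p)\bigl(s-\xi_{N-1}(p)\bigr)-R_N(p),\qquad
 J_N=\sum_{j=0}^NB_j,\qquad g=\sum_{N\in\N}\chi_NB_N .
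$$
Since $\varphi_N\psi_N'=\frac12\tau_N\eps_N(1+\cos(2p/t_N))$, one finds
$$
 \partial_pB_N=\psi_N'\,(s-\xi_N)-\varphi_N\eta_{N-1}'+\tfrac12\tau_N\eps_N .
$$
By induction on $N$,
\begin{equation}\label{eq:key}
 \partial_pJ_N(p,s)=\eta_N'(p)\bigl(s-\xi_N(p)\bigr)+\theta_N .
\end{equation}
In particular, $|\partial_pJ_N|\le5$ on $S_N$.

The function $B_N$ is affine in $s$, with slope at most $b_N$ in absolute value, and
$|B_N|\le Kt_N$ on $S_N$. Therefore
\begin{equation}\label{eq:term}
 |\partial_s^i(\chi_NB_N)|\le Kt_N\rho_N^{-i},\qquad0\le i\le k+1 .
\end{equation}
So the series for $g$ and for $\partial_sg$ converge uniformly, their sums are bounded by
$K$, and (ii) holds.

Near a point of $Z_N$ one has $g=J_{N-1}+\chi_NB_N$. As $J_{N-1}$ is affine in $s$, this
gives $|\partial_s^ig|\le Kt_N\rho_N^{-i}$ on $Z_N$ for $2\le i\le k+1$. It also gives
$$
 |\partial_pg|=|(1-\chi_N)\partial_pJ_{N-1}+\chi_N\partial_pJ_N+B_N\partial_p\chi_N|\le K
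 \qquad\hbox{on }Z_N .
$$
The smooth function $\sum_{N\le M}\chi_NB_N$ equals $g$ off $S_{M+1}$, and equals $J_M$ near
$S_{M+1}$. These partial sums are thus uniformly Lipschitz in $p$, and so is their limit
$g$. This proves (i), and Lemma \ref{L:reg} gives $g\in\F^{k,\sigma}$.

To prove (iii), fix $L\in\N$ and write $N=N(h)$, $M=N+L$. For $|q-p|\le t_N$,
\eqref{eq:xi} and \eqref{eq:scales} give
$$
 |\xi(p)-\xi_M(q)|\le\delta_M\rho_M(1+t_N/t_M)=o(\rho_M)\qquad\hbox{as }h\to0 .
$$
By \eqref{eq:key}, $\partial_pJ_M(q,\xi(p))=\theta_M+o(1)=\theta_N+o(1)$, uniformly in such
$q$. Also, for small $h$, all of $\chi_0,\dots,\chi_M$ equal $1$ at $(q,\xi(p))$. At these
points \eqref{eq:term} yields $|g-J_M|\le Kt_{M+1}\le K2^{-L}|h|$. Consequently,
$$
 \limsup_{h\to0}\left|\frac{g(p+h,\xi(p))-g(p,\xi(p))}{h}-\theta_{N(h)}\right|\le K2^{-L}.
$$
As $L$ is arbitrary, (iii) follows.
\end{proof}

Convexity will be restored by means of a regularized version of $s-\xi(p)$, namely
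$$
 d(p,s)=s-\sum_{N\in\N}\chi_N(p,s)\varphi_N(p).
$$
This function is continuous, vanishes on $\Gamma$, equals $s$ off $S_0$, and satisfies
$|d-s|\le2\eps$. Near a point of $Z_N$ it equals $s-\xi_{N-1}-\chi_N\varphi_N$, which differs
from $s-\xi$ by at most $2\eps\rho_N$. Thus, on $Z_N$ and for $1\le i\le k+1$,
\begin{equation}\label{eq:d}
 \tfrac14\rho_N\le|d|\le3\rho_N,\qquad
 |\partial_s^i(d-s)|\le K\eps_N\rho_N^{1-i},\qquad
 |\partial_pd|\le K\sum_{j=0}^N\frac{\eps_j}{b_j}\le K\frac{\delta_N}{b_N}.
\end{equation}

\begin{lemma}\label{L:w}
If $\eps$ is small enough, depending only on $k$ and $\beta_0$, there is
$w\in\F^{k,\sigma}\cap C^1(\R^2)$, smooth off $\Gamma$, such that $w$ and $\nabla w$ vanish on
$\Gamma$, $\partial_s^2w\ge0$ off $S_0$, and $\partial_s^2w\ge\frac12t_N\rho_N^{-2}$ on $Z_N$.
\end{lemma}

\begin{proof}
Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $[\frac14,3]$ and is supported in
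$(\frac18,4)$. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and
$$
 \Psi''(y)=\sum_{j\in\N}t_j\rho_j^{-2}\zeta(|y|/\rho_j),\qquad y\ne0 .
$$
The right side is integrable, since $\sum_jb_j<+\infty$. So $\Psi$ is convex, $C^1$, and
smooth off $0$. For $\frac14\rho_N\le|y|\le3\rho_N$, only terms with $|j-N|\le4$ contribute to
$\Psi''(y)$, and only terms with $j\ge N-4$ contribute to $\Psi'(y)$. For such $y$,
\eqref{eq:scales} gives
$$
 \Psi''(y)\ge t_N\rho_N^{-2},\qquad |\Psi^{(i)}(y)|\le Kt_N\rho_N^{-i}\quad(1\le i\le k+1).
$$
Put $w=\Psi\circ d$. Off $S_0$ it equals $\Psi(s)$. On $Z_N$, the chain rule and \eqref{eq:d}
give $|\partial_pw|\le K\delta_N$ and $|\partial_s^iw|\le Kt_N\rho_N^{-i}$ for
$1\le i\le k+1$. For small $\eps$ they also give
$$
 \partial_s^2w=\Psi''(d)(\partial_sd)^2+\Psi'(d)\,\partial_s^2d
 \ge(1-K\eps)t_N\rho_N^{-2}\ge\tfrac12t_N\rho_N^{-2}.
$$
The continuous function $w$ vanishes on $\Gamma$, and its gradient tends to $0$ on
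approaching $\Gamma$. Apply the mean value theorem to a segment issuing from $\Gamma$,
starting at its last point in $\Gamma$. This shows that $w$ is differentiable on $\Gamma$ with
zero gradient, so $w\in C^1(\R^2)$. Lemma \ref{L:reg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:neg}]
\emph{Choice of the amplitudes.} Let $m_j$ be the slope of the chord of $\omega$ over
$[t_{j+1},t_j]$, and let $m_{-1}=0$. Since $\omega$ is concave and nondecreasing, the numbers
$a_j=t_j(m_j-m_{j-1})$ are nonnegative. The function $\sum_ja_j\min\{1,t/t_j\}$ has slope
$m_i$ on $(t_{i+1},t_i)$ and is constant for $t\ge1$. It is the polygonal interpolant of
$\omega$ at the nodes $t_i$. Hence
\begin{equation}\label{eq:poly}
 \sum_ja_j\min\{1,t/t_j\}\le\omega(t),\qquad\hbox{with equality at each }t=t_i .
\end{equation}
Since \eqref{eq:test} fails,
$$
 +\infty=\sum_i\frac{\omega(t_i)}{\rho_i}
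 =\sum_ja_j\Bigl(\sum_{i\le j}\frac1{\rho_i}+\frac1{t_j}\sum_{i>j}b_i\Bigr)
 \le K\sum_j\frac{a_j}{\rho_j}.
$$
So the numbers $e_j=\min\{1,a_j/\rho_j\}$ have infinite sum. Fix $\eps$ as in Lemma
\ref{L:w}, and set $\bar\eps_j=\eps e_j/(1+e_0+\dots+e_j)$. Then $\bar\eps_j\le\eps$,
$\bar\eps_j\to0$ and $\bar\eps_j\rho_j\le a_j$. By the Abel--Dini theorem,
$\sum_j\bar\eps_j=+\infty$.

\emph{Choice of the signs.} Split $\N$ into two sets $\N_+$ and $\N_-$, on each of which the
sum of the $\bar\eps_j$ diverges. Let $\eps_j^\pm=\bar\eps_j$ on $\N_\pm$, and $\eps^\pm_j=0$
elsewhere. Choose $\tau_j\in\{-1,1\}$, separately on the two sets, so that each sequence
$$
 \theta_N^\pm=\tfrac12\sum_{j=0}^N\tau_j\eps_j^\pm
$$
rises until it exceeds $1$, then falls until it is below $-1$, and so on. Both sequences
stay in $[-2,2]$. As their steps tend to $0$, each has $[-1,1]$ as its set of cluster points.
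Put $\tilde\tau_j=\pm\tau_j$ for $j\in\N_\pm$.

\emph{The two families.} Fix a sign and carry out the planar construction with
$(\eps^\pm_j)$, obtaining $\xi$ and $w$. Let $g$ and $\tilde g$ be given by Lemma \ref{L:g}
for $(\tau_j)$ and $(\tilde\tau_j)$. The corresponding sequences $\theta_N$ are
$\theta_N^\pm$ and $\pm\theta_N^\pm$. The corresponding slopes $\eta$ and $\tilde\eta$ do not
involve the amplitudes, so they are \emph{the same for both signs}.

For a large constant $\Lambda$, the functions $\Lambda w+g$ and $\Lambda w+\tilde g$ have
nonnegative second $s$-derivatives off $\Gamma$. Being $C^1$ in $s$, they are convex in $s$.
Define $C^\pm(p)=\{f_1(p,\cdot)\le0\}$ and $Q^\pm(p)=\{f_2(p,\cdot)\le0\}$, where
$$
 f_1(p,x)=(\Lambda w+g)(p,x_1)+x_2-x_3,\qquad
 f_2(p,x)=(\Lambda w+\tilde g)(p,x_1)-x_2-x_3 .
$$
Taking $x_3$ large gives a Slater point, so the family is of class $C^{k,\sigma}$. Both
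constraints are active at
$$
 \gamma^\pm(p)=\Bigl(\xi(p),\ \tfrac12(\tilde g-g)(p,\xi(p)),\
 \tfrac12(\tilde g+g)(p,\xi(p))\Bigr).
$$
By \eqref{eq:poly}, $|\xi(q)-\xi(p)|\le2\omega(|q-p|)$. The functions $g$ and $\tilde g$ are
bounded and Lipschitz, and $\min\{1,t\}\le\omega(t)/\omega(1)$. Hence $\gamma^\pm$ has the
stated modulus.

\emph{The derivatives.} Fix $p$ and put
$$
 \ell_1(v)=v_3-v_2-\eta(p)v_1,\qquad \ell_2(v)=v_3+v_2-\tilde\eta(p)v_1 .
$$
For $e=(u,v)$, Lemmas \ref{L:g} and \ref{L:w} and the continuity of $\nabla_xf_i$ give
$$
 \frac{f_1(z^\pm+te)}t=\theta^\pm_{N(tu)}u-\ell_1(v)+o(1),\qquad
 \frac{f_2(z^\pm+te)}t=\pm\theta^\pm_{N(tu)}u-\ell_2(v)+o(1).
$$
The terms containing $\theta^\pm$ are read as $0$ if $u=0$. As $t\downarrow0$, the cluster
points of $\theta^\pm_{N(tu)}u$ fill the interval $[-|u|,|u|]$.

The contingent derivatives in (t) now follow from Lemma \ref{L:lin}. Each $f_i$ is locally
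Lipschitz and decreases at unit rate in $x_3$. So $e$ is an interior displacement for
$\{f_i\le0\}$ exactly when $\limsup_{t\downarrow0}f_i(z^\pm+te)/t<0$. This gives the rest of
(t).

By Lemma \ref{L:lin} again, $v\in\DT\Sigma^\pm(z^\pm)(u)$ if and only if some
$\lambda\in[-|u|,|u|]$ satisfies $\lambda\le\ell_1(v)$ and $\pm\lambda\le\ell_2(v)$. This is
(tt). Finally, let $u\ne0$. The vector $(0,0,-|u|)$ lies in $\Out(z^-)(u)$ but not in
$\DT\Sigma^-(z^-)(u)$. The vector $0$ lies in $\DT\Sigma^-(z^-)(u)$ but not in
$\cl\Inn(z^-)(u)$, on which $\max\{\ell_1,\ell_2\}\ge|u|$.
\end{proof}

\begin{remark}
Consider any rule whose only inputs are $\DT C$, $\DI C$, $\DT Q$, $\DI Q$ and $\nabla A$ at
the reference point. For every $p$, it has the same output at $z^+$ and at $z^-$, and so it
misses $\DT\Sigma$ at one of them. Adding the adjacent (Ursescu) derivatives used in
\cite{DS} does not help. By the expansions above, they equal $\{\ell_1\ge|u|\}$ and
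$\{\ell_2\ge|u|\}$ for both families.
\end{remark}

Taking $\sigma(r)=r^\beta$ and $\omega(t)=t^\alpha$ in the two theorems gives the following.

\begin{corollary}[The H\"older threshold]
Let $k\ge1$ and $\alpha,\beta\in(0,1]$. If $\alpha(k+\beta)>1$, the outer approximation is
exact at almost every point of every $\alpha$-H\"older branch of every family of class
$C^{k,\beta}$. If $\alpha(k+\beta)\le1$, some family of this class has an $\alpha$-H\"older
branch on $\R$ along which it is nowhere exact.
\end{corollary}

\section{An application to optimization under ``split'' feasibility constraints}
\label{S:opt}

In this section $k=2$, and the branch is selected by an objective function:
\begin{equation}\label{eq:opt}
 \gamma(p)=\operatorname{argmin}\{\vartheta(p,x):\ x\in\Sigma(p)\}.
\end{equation}
It is assumed that $\vartheta\in\F^{2,\sigma}$, and that
$\vartheta(p,\cdot)-\frac\nu2\|\cdot\|^2$ is convex for some $\nu>0$ and all $p$. Such a
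$\vartheta$ will be called a \emph{strongly convex objective}. The choice
$\vartheta(p,x)=\|x\|^2$ gives the minimum-norm solution. Since now
$b_j/\rho_j=b_j^2/t_j=\sigma(\rho_j)$, it follows from \eqref{eq:scales} and
\eqref{eq:kappa} that
\begin{equation}\label{eq:k2}
 \kappa(t_j)/\rho_j\le K\sigma(\rho_j),\qquad \kappa(t)^2=o(t)\quad\hbox{as }t\downarrow0 .
\end{equation}

The next lemma adapts a classical stability argument for Karush--Kuhn--Tucker points
(compare \cite{R}) to data that are only Lipschitz in the parameter.

\begin{lemma}\label{L:calm}
For a family of class $C^{2,\sigma}$ and a strongly convex objective, the map
\eqref{eq:opt} is a $\kappa$-branch on $\Pb$.
\end{lemma}

\begin{proof}
Fix $p$ and a Slater point $x_0$ for $p$. For $q$ near $p$, write $h=\|q-p\|$,
$\bar x=\gamma(p)$, $x=\gamma(q)$ and $D=\|x-\bar x\|$. Strong convexity and the inequality
$\vartheta(q,x)\le\vartheta(q,x_0)$ keep $x$ bounded. Let $\mu$ and $\bar\mu$ be Lagrange
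multipliers for $q$ and $p$. They exist by Slater's condition. They are uniformly bounded,
because $\vartheta(q,x)\le\vartheta(q,x_0)+\sum_i\mu_if_i(q,x_0)$, and likewise at $p$.

Strong convexity of the two Lagrangians gives
\begin{align*}
 \vartheta(q,\bar x)+\textstyle\sum_i\mu_if_i(q,\bar x)&\ge\vartheta(q,x)+\tfrac\nu2D^2,\\
 \vartheta(p,x)+\textstyle\sum_i\bar\mu_if_i(p,x)&\ge\vartheta(p,\bar x)+\tfrac\nu2D^2 .
\end{align*}
Put $G_\vartheta=\vartheta(q,\cdot)-\vartheta(p,\cdot)$ and $G_i=f_i(q,\cdot)-f_i(p,\cdot)$.
Feasibility gives $f_i(q,\bar x)\le G_i(\bar x)$ and $f_i(p,x)\le-G_i(x)$. Adding the two
inequalities and using Lemma \ref{L:int}, one obtains
\begin{align}
 \nu D^2&\le G_\vartheta(\bar x)-G_\vartheta(x)+\sum_i\bar\mu_i[G_i(\bar x)-G_i(x)]
 +\sum_i(\mu_i-\bar\mu_i)G_i(\bar x)\nonumber\\
 &\le K\kappa(h)D+Kh\|\mu-\bar\mu\|.\label{eq:D}
\end{align}
In particular $D\to0$ as $q\to p$. So, for $q$ near $p$, one has $\mu_i=0$ for
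$i\notin I=I(p,\bar x)$. Stationarity at $(q,x)$ and Lemma \ref{L:int} then give
$$
 \Bigl\|\nabla_x\vartheta(p,\bar x)+\sum_{i\in I}\mu_i\nabla_xf_i(p,\bar x)\Bigr\|
 \le K(D+\kappa(h)).
$$
By Hoffman's theorem \cite{H}, the distance to the solution set of a fixed consistent linear
system is at most a constant times the residual. Hence $\bar\mu$ can be chosen with
$\|\mu-\bar\mu\|\le K(D+\kappa(h))$. As $h\le\kappa(h)$, \eqref{eq:D} becomes
$\nu D^2\le K\kappa(h)D+K\kappa(h)^2$. Thus $D\le K\kappa(h)$.
\end{proof}

\begin{theorem}[Exactness at optimal solutions]\label{T:dini}
Suppose that:
\begin{itemize}
\item[(i)] the family $(\SFP_p)$ is of class $C^{2,\sigma}$;
\item[(ii)] $\gamma$ is given by \eqref{eq:opt}, with a strongly convex objective;
\item[(iii)] $\int_0^1\sigma(r)r^{-1}dr<+\infty$.
\end{itemize}
Then the outer approximation is exact at $(p,\gamma(p))$ for almost every $p\in\Pb$.
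\end{theorem}

\begin{proof}
By (iii), $\sum_j\sigma(\rho_j)<+\infty$. In view of \eqref{eq:k2}, condition
\eqref{eq:test} holds with $\omega=\kappa$. It remains to apply Lemma \ref{L:calm} and
Theorem \ref{T:pos}.
\end{proof}

\begin{theorem}[Necessity of the Dini condition]\label{T:nondini}
Let $\sigma$ be a modulus with $\int_0^1\sigma(r)r^{-1}dr=+\infty$. Then there are $c>0$ and
a family of class $C^{2,\sigma}$, with $\Pb=\R$, $\X=\Y=\R^3$ and $A(p,x)=x$, having the
following properties. Each of $C$ and $Q$ is given by one inequality, and the two
$x$-gradients are everywhere linearly independent. If $\gamma(p)$ is the minimum-norm
solution and $z=(p,\gamma(p))$, then for all $p,u\in\R$:
\begin{itemize}
\item[(t)] $\|\gamma(p)\|=1$, and $\langle\gamma(p),v\rangle\ge0$ for every
$v\in\DT\Sigma(z)(u)$;
\item[(tt)] $\langle\gamma(p),v\rangle\le-c|u|$ for some $v\in\Out(z)(u)$;
\item[(ttt)] the dual cones of $\gph\DT C(z)$ and $\gph\DT Q(z)$ are both $\{0\}$.
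\end{itemize}
\end{theorem}

\begin{proof}
Carry out the planar construction with $k=2$ and $\eps_j=\eps\sigma(\rho_j)$. These numbers
tend to $0$ and have infinite sum. As before, choose the signs $\tau_j$ so that $(\theta_N)$
stays in $[-2,2]$ and has cluster set $[-1,1]$. Let $g$ be given by Lemma \ref{L:g}, and put
$G=\eps g$ and $W=d^2$. The constants $K$ below do not depend on $\eps$.

\emph{Properties of $W$.} Here $\eps_j/b_j=\eps/\rho_j$. By \eqref{eq:d}, on $Z_N$ one has
$$
 |\partial_pW|\le K,\qquad |\partial_sW|\le K\rho_N,\qquad
 |\partial_s^2W-2|\le K\eps\sigma(\rho_N),\qquad
 |\partial_s^3W|\le K\eps\sigma(\rho_N)/\rho_N .
$$
Off $S_0$, $W=s^2$. The function $W$ is continuous and vanishes on $\Gamma$. Cutting a segment
at its first and last points in $\Gamma$ shows that $W$ is locally Lipschitz. It is $C^1$ in
$s$, since $\partial_sW\to0$ at $\Gamma$. Lemma \ref{L:reg}, applied to $W-s^2$, gives
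$W\in\F^{2,\sigma}$.

Moreover, $W(q,s)\le K|s-\xi(q)|^2$ on $S_0$. Since $\eps_j\rho_j=\eps b_j$, one also has
$|\xi(q)-\xi(p)|\le2\eps\kappa(|q-p|)$. By \eqref{eq:k2},
\begin{equation}\label{eq:W}
 W(p+h,\xi(p))=o(h)\qquad\hbox{as }h\to0 .
\end{equation}

\emph{The family.} The function $P=2(W-s^2)-G^2$ vanishes off $S_0$, and
$|P|+|\partial_sP|+|\partial_s^2P|\le K\eps$. For small $\eps$, one can therefore define
$$
 H=\sqrt{1+s^2+P}=\sqrt{1+2W-s^2-G^2}\ \in\F^{2,\sigma},
$$
with $H\ge\frac12$ and $|G|\le H/2$. On $S_0$ one has $|s|\le2$, and $\partial_s^2(H\pm G)$
differs from $(1+s^2)^{-3/2}\ge5^{-3/2}$ by at most $K\eps$. Off $S_0$,
$H\pm G=\sqrt{1+s^2}$. Fix $\eps$ so small that $H+G$ and $H-G$ are convex in $s$. Let $C$ and
$Q$ be given by the constraint functions
$$
 f_1(p,x)=(H+G)(p,x_1)-x_2-x_3,\qquad f_2(p,x)=(H-G)(p,x_1)+x_2-x_3 .
$$
This family is of class $C^{2,\sigma}$, and the two $x$-gradients are linearly independent.
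With $G$, $H$ and $W$ evaluated at $(p,x_1)$,
$$
 \Sigma(p)=\{x\in\R^3:\ x_3\ge H+|x_2-G|\}.
$$

\emph{Proof of {\rm (t)}.} Let $x\in\Sigma(p)$ and $y=|x_2-G|$. Then
$$
 \|x\|^2\ge x_1^2+(G^2-2|G|y)+(H^2+2Hy)\ge x_1^2+G^2+H^2=1+2W\ge1 .
$$
Equality holds at the point $(\xi(p),G(p,\xi(p)),H(p,\xi(p)))$, which is therefore
$\gamma(p)$. Both constraints are active there. Thus $z$ minimizes $\|x\|^2$ over all of
$\gph\Sigma$, and (t) follows.

\emph{Proof of {\rm (tt)} and {\rm (ttt)}.} Let $\lambda=(G/H)(p,\xi(p))\in[-\frac12,\frac12]$.
Between $(p,\xi(p))$ and $(p+h,\xi(p))$, the increment of $G$ is $\eps\theta_{N(h)}h+o(h)$. By
\eqref{eq:W}, the increment of $H$ is $-\lambda\eps\theta_{N(h)}h+o(h)$. With
$n_i=\nabla_xf_i(z)$, Lemma \ref{L:lin} gives
$$
 \DT C(z)(u)=\{v:\langle n_1,v\rangle\le\eps(1-\lambda)|u|\},\qquad
 \DT Q(z)(u)=\{v:\langle n_2,v\rangle\le\eps(1+\lambda)|u|\}.
$$
The third coordinate of each $n_i$ is $-1$. So $v=(0,0,-\eps|u|/2)$ lies in both sets, and
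(tt) holds with $c=\eps/4$. Both graphs contain $(1,0)$ and $(-1,0)$ in their interiors,
which gives (ttt).
\end{proof}

\begin{remark}[{\it The graphical optimality condition}]
In this example, every point $(p,\gamma(p))$ is a global solution of the program
$$
 \min_{(p,x)}\ \|x\|^2\qquad\hbox{subject to}\qquad x\in\Sigma(p).
$$
For $A$ equal to the identity, the necessary condition of \cite[Proposition 4.2]{U} places the
negative gradient of the objective in the closed sum of the two dual cones in (ttt). That
condition fails here at every global solution. The map $A$ is onto and the graphs of $C$ and
$Q$ have common interior points, so convexity of the graphs is the only hypothesis of that
proposition that is missing. It therefore cannot be replaced by convexity and $C^2$
smoothness of the values, together with Lipschitz dependence on $p$ and (DRC).
\end{remark}

The dimension in Theorem \ref{T:nondini} cannot be lowered.

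\begin{proposition}[Dimension at most two]\label{P:plane}
If $\dim\X\le2$, Theorem \ref{T:dini} remains true without hypothesis (iii).
\end{proposition}

\begin{proof}
By Lemma \ref{L:calm}, $\gamma$ is continuous. Partition $\Pb$ into finitely many Borel sets
$E$, on each of which the active set $I=I(p,\gamma(p))$ and the rank of the vectors
$n_i=\nabla_xf_i(p,\gamma(p))$, $i\in I$, are constant. The case $I=\varnothing$ is trivial.
Otherwise, fix $p\in E$. For $q\in E$ and $i\in I$ one has $f_i(q,\gamma(q))=0$. Lemmas
\ref{L:int} and \ref{L:calm}, together with \eqref{eq:k2}, give
\begin{equation}\label{eq:sync}
 f_i(q,\gamma(p))=-\langle n_i,\gamma(q)-\gamma(p)\rangle+o(\|q-p\|)
 \qquad\hbox{as }q\to p\hbox{ in }E .
\end{equation}

Suppose first that the $n_i$ span $\X$. The left side of \eqref{eq:sync} is $O(\|q-p\|)$, so
$\gamma$ is an $\omega$-branch on $E$ with $\omega(t)=t$. This modulus satisfies
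\eqref{eq:test}, and Theorem \ref{T:pos} applies.

Otherwise, the $n_i$ lie on one line. A Slater point $x_0$ satisfies
$\langle n_i,x_0-\gamma(p)\rangle<0$ for all $i\in I$. Fixing $i_0\in I$, one thus has
$n_i=\lambda_in_{i_0}$ with $\lambda_i>0$. By \eqref{eq:sync},
$$
 f_i(q,\gamma(p))-\lambda_if_{i_0}(q,\gamma(p))=o(\|q-p\|)
 \qquad\hbox{as }q\to p\hbox{ in }E .
$$
Almost every $p\in E$ is a density point of $E$. At such a point, Lipschitz continuity
removes the restriction $q\in E$. Hence, with $z=(p,\gamma(p))$, one has
$f_i(z+te)=\lambda_if_{i_0}(z+te)+o(t)$ for every $e$. The conditions $\Delta_J(e)\le0$, for
nonempty $J\subseteq I$, are then all equivalent. Lemma \ref{L:lin} gives exactness at $z$.
\end{proof}

\section{Conclusions}

For the finite-dimensional families of class $C^{k,\sigma}$ studied here, condition
\eqref{eq:test} separates two opposite situations. When it holds, the outer approximation of
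\cite{U} is exact at almost every point of every $\omega$-branch, with no convexity of the
graphs. When it fails, there are branches along which the derivatives of the data do not
determine the derivative of the solution map at any parameter. For minimum-norm solutions of
$C^{2,\sigma}$ families, the dividing line is the Dini condition on $\sigma$, and it first
appears in dimension three. Infinite-dimensional problems, families without Slater points,
and classes $C^{1,\sigma}$ in which $\sigma$ is not a power are not covered by these results.

\end{document}
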